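# Testing Missingness at Random in Stochastic Block Models: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one partially observed Stochastic Block Model (SBM) can reveal that its dyads are not Missing At Random (MAR), when all MAR designs are admitted as explanations. For class sampling, where nodes are interviewed with block-dependent probabilities, the answer changes at an explicit logarithmic degree. Below it, a single test, valid uniformly over SBM parameters and MAR designs, rejects MAR with probability tending to one. Above it, the data are within vanishing total variation distance of a MAR sample of the same SBM. The threshold is governed by the probability that two independent surveys both misclassify the same node, and lies strictly below the threshold for exact recovery of the blocks. Double standard sampling behaves differently: for any diverging degree, it is indistinguishable from a MAR sample of another SBM.

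Stochastic Block Model · Missing data · Sampled network · Testability · Phase transition

## 1 Introduction

A network survey seldom reaches every node. Likelihood inference may ignore how the observed dyads were chosen when the sampling is MAR (Rubin, 1976; Handcock and Gile, 2010). Tabouy, Barbillon and Chiquet (2017) introduce several designs for the SBM that are Not Missing At Random (NMAR), including class sampling and double standard sampling. They compare specified designs by a model selection criterion and, following Molenberghs et al. (2008), regard MAR itself as untestable.

That impossibility result, however, allows the MAR explanation to use any law for the complete data. This paper examines what happens when the network must be an SBM. The null hypothesis remains very large. It contains, for instance, every survey that estimates the blocks from early interviews and then favors some of them. One may therefore expect class sampling to look MAR precisely when all the blocks can be recovered. This turns out to be false.

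**Our contributions.** Let the connection probabilities be of order $d/n$, with $d\to\infty$. Section 2.3 defines an explicit constant $J$ and states the following results.

i) Below $d=(\log n)/J$, class sampling with distinct rates is consistently distinguished from all MAR samples of all SBMs with the same number of blocks.

ii) Above this value, class sampling is asymptotically a MAR design. This covers a range of degrees in which polynomially many nodes cannot be classified.

iii) Double standard sampling always has an asymptotic MAR explanation, with an explicit distortion of the connectivity matrix.

Section 3 constructs the test and the MAR design. The main difficulty in ii) is that a design must be a probability distribution on every graph, however atypical, while consulting observed dyads only. The longer proofs are in the supplementary materials below.

**Related works.** With an unrestricted complete-data law on a finite space, MAR has no observable consequence (Gill, van der Laan and Robins, 1997; see also Cator, 2004). The closest work to ours is Jaeger (2006), who notes that distributional restrictions can make MAR testable and studies a likelihood ratio statistic experimentally. Simas, Wallin and Xiong (2026) characterize testability and separation rates for independent records on a fixed finite space. Neither covers a single growing network.

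For the SBM, Mariadassou and Tabouy (2020) give asymptotic theory under random-dyad sampling. Abbe and Sandon (2015) identify the Chernoff–Hellinger threshold for exact recovery, and Basu et al. (2026) study how adaptive queries improve recovery. We know of no earlier result on the distance from an NMAR sample of an SBM to the set of MAR samples.

## 2 Statistical framework

### 2.1 Stochastic Block Model

Fix $Q\ge2$. The blocks $Z_1,\dots,Z_n\in\{1,\dots,Q\}$ are independent with law $\alpha$. Given $Z$, the dyads $Y_{ij}=Y_{ji}$, $i<j$, are independent Bernoulli variables with means $\pi_{Z_iZ_j}$, and $Y_{ii}=0$. We write $P_\theta$ for this law, where $\theta=(\alpha,\pi)$. The true parameter satisfies
$$\pi=\frac dn\,c,\qquad d=d_n\to\infty .$$
Here $\alpha$ is fixed and positive, and $c$ is a fixed symmetric matrix with positive entries and distinct rows.

Put $\lambda_{qk}=\alpha_kc_{qk}$ and $L=\log n$. Let $\Gamma$ be the group of label permutations preserving $\alpha$ and $c$. Positive constants $C,c_0$ depend only on the fixed parameters, and "whp" means with probability tending to one. For vectors, $|\cdot|$ is the $\ell^1$ norm.

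### 2.2 Sampled data and the MAR hypothesis

The binary matrix $R$ records the observed dyads, and the data are $(R,Y^{\rm o})$. A design is MAR if, for every pattern $r$ and every $(Y,Z)$, the probability $p(R=r\mid Y,Z)$ is a function of $r$ and of the dyads of $Y$ selected by $r$.

Let $\mathcal M_n(\theta')$ be the set of laws of $(R,Y^{\rm o})$ obtained from $P_{\theta'}$ and a MAR design. The null hypothesis is
$$\mathcal M_n=\bigcup_{\theta'}\mathcal M_n(\theta'),$$
where $\theta'$ ranges over all $Q$-block parameters, without restriction.

### 2.3 NMAR designs and their distance to MAR

**Definition 1 (Class sampling).** Given $(Y,Z)$, each node $i$ independently enters a set $S$ with probability $\rho_{Z_i}$, for fixed $\rho_1,\dots,\rho_Q\in(0,1)$. The rows $Y_S$ of the nodes of $S$ are observed.

For $q\ne\ell$, put $\xi_k=c_{\ell k}/c_{qk}$ and
$$I_{q\ell}(t)=\sum_k\rho_k\lambda_{qk}\,(1-t+t\xi_k-\xi_k^t),\qquad J_{q\ell}(t)=2I_{q\ell}(t)-\sum_k\rho_k^2\lambda_{qk}\,(\xi_k^t-1)^2 .$$
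Define
$$I=\min_{q\ne\ell}\max_{0\le t\le1}I_{q\ell}(t),\qquad J=\min_{q\ne\ell}\max_{0\le t\le1}J_{q\ell}(t).$$

**Theorem 1.**

*i) There is a test, depending only on $n$, $Q$ and the data, whose rejection probability is $O(L^{-2})$ uniformly over $\mathcal M_n$. Under class sampling with pairwise distinct $\rho_q$, it rejects whp if $\limsup Jd/L<1$.*

*ii) If $\liminf Jd/L>1$, the total variation distance from the law of the class-sampled data to $\mathcal M_n(\theta)$ tends to zero.*

Above the threshold, every test or confidence set that is valid uniformly over MAR designs is thus asymptotically valid under class sampling.

The constant $I$ is the Chernoff–Hellinger divergence of Abbe and Sandon (2015) for the sampled neighbors. When $d\asymp L$, an unsampled node has Bayes error $e^{-Id+o(d)}$ even if all other blocks are given. The definition of $J_{q\ell}$ and the identity
$$J_{q\ell}(t)=I_{q\ell}(2t)+\sum_k\rho_k(1-\rho_k)\lambda_{qk}(\xi_k^t-1)^2$$
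show that $I<J<2I$.

For example, take $\alpha=(1/2,1/2)$, $c_{11}=c_{22}=4$, $c_{12}=1$ and $\rho=(0.2,0.4)$. MAR is refutable up to $d\approx4.4\log n$. Exact recovery needs $d\approx6.7\log n$ from the sample, and $d=2\log n$ from the complete network.

**Definition 2 (Double standard sampling).** Given $(Y,Z)$, each dyad is observed independently with probability $\rho_{Y_{ij}}$, for fixed $\rho_0,\rho_1\in(0,1)$.

**Theorem 2.** *For any $d\to\infty$, the total variation distance from the law of the double standard data to $\mathcal M_n(\alpha,\pi')$ tends to zero, where*
$$\pi'_{q\ell}=\frac{\rho_1\pi_{q\ell}}{\rho_1\pi_{q\ell}+\rho_0(1-\pi_{q\ell})}.$$

A criterion that prefers double standard to random-dyad sampling therefore does not refute MAR.

## 3 Rejecting and imitating MAR

### 3.1 A one-node model

Both constructions use a Poisson model of a neighborhood. It allows for a pilot sample of rate $\varepsilon$, which is zero for the test and tends to zero for the design.

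Put $\tilde\rho_q=(\rho_q-\varepsilon)/(1-\varepsilon)$ and draw $Z\sim\alpha$. Given $Z=q$, the *profile* $y=(u,v)$ has independent coordinates
$$u_k\sim{\rm Poi}(\varepsilon d\lambda_{qk}),\qquad v_k\sim{\rm Poi}((1-\varepsilon)d\lambda_{qk}).$$
They count the neighbors in block $k$ inside and outside the pilot. When $\varepsilon=0$ we identify $y$ with $v$. The *sampled profile* is $x_k=u_k+{\rm Bin}(v_k,\tilde\rho_k)$, which is Poisson with mean $d\rho_k\lambda_{qk}$. Define
$$p_q(x)=\mathbb P(Z=q\mid x),\qquad r(x)=\sum_q\tilde\rho_qp_q(x),$$
$$D_q(y)=\mathbb E[1-p_q(x)\mid y],\qquad \delta_q(y)=\tilde\rho_q-\mathbb E[r(x)\mid y].$$
Clearly
$$|\delta_q|\le D_q,\qquad D_q+D_\ell\ge1\quad(q\ne\ell),\qquad \mathbb E\,\delta_Z(y)=0.\tag{1}$$
Changing one coordinate by one unit changes each likelihood ratio by a bounded factor. The same is then true of $p_q$, $1-p_q$ and $D_q$. We call this property *stability*.

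The quantity $\mathbb E D_Z(y)^2$ is the probability that two independent surveys of the same neighborhood both err, when each draws a label from its posterior.

**Lemma 1.**

*a) $\mathbb E D_Z(y)^2\le Ce^{-Jd+C\varepsilon d}$.*

*b) Let $\varepsilon=0$ and let the $\rho_q$ be distinct. There are a block $q^*$, a vector $v^*\in(0,\infty)^Q$ and $a,b>0$ with $a+2b=J$ such that, for $y^*=\lfloor dv^*\rfloor$,*
$$P^*:=\mathbb P(Z=q^*,y=y^*)=e^{-ad+o(d)},\qquad|\delta_{q^*}(y^*)|\ge e^{-bd-o(d)}.$$

This explains the threshold. Imputing the missing data as if they were MAR multiplies the expected number of nodes of type $(q,y)$ by about $1+\delta_q(y)$. The bias exceeds the noise when $n\,\mathbb P(q,y)\,\delta_q(y)^2$ is large.

### 3.2 Below the threshold: a test

Consider a labeled graph on $m$ nodes and a matrix $\pi'$. For node sets $T,T'$, let $e=\sum_{i\in T,j\in T'}Y_{ij}$, and let $\mu$ be its mean under $\pi'$ given the labels. The graph is *uniform* for $\pi'$ if $|e-\mu|\le4(m+\sqrt{m\mu})$ for all $T,T'$.

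Put $\omega=L^{Q+1}$. A labeled graph on $n$ nodes is *typical* for $\theta'$ if it is uniform and each count below is within $\omega\sqrt\mu$ of its mean $\mu$ under $\theta'$:

- the size of each block;
- the number of edges within or between given blocks;
- the number $N(q,y)$ of nodes with block $q$ and profile $y$, for $|y|\le L^2$.

In the last two cases the mean is conditional on the labels.

**Definition 3 (Imputation test).** Let $S$ be the set of nodes whose row is fully observed. A *witness* is a pair $(\theta',z)$ with $P_{\theta'}(Y^{\rm o},Z_S=z)>0$ and
$$P_{\theta'}\big((Y,Z)\text{ is typical for }\theta'\mid Y^{\rm o},Z_S=z\big)\ge\tfrac12 ,$$
the pattern $R$ being treated as fixed. The test rejects MAR if there is no witness.

Checking a model on imputed data is an established idea (Gelman et al., 2005).

**Proposition 1.** *The test rejects with probability $O(L^{-2})$ uniformly over $\mathcal M_n$.*

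*Proof.* There are $O(L^{2Q})$ counts. By Lemma 3 a), b) below and Chebyshev's inequality, $(Y,Z)$ is atypical with $P_{\theta'}$-probability $O(L^{-2})$, uniformly in $\theta'$. Under a MAR design, the conditional law in Definition 3 is the true law of $(Y,Z)$ given $(R,Y^{\rm o},Z_S)$. By Markov's inequality, $(\theta',Z_S)$ fails to be a witness with probability $O(L^{-2})$. ∎

**Proposition 2.** *Under class sampling with distinct $\rho_q$ and $\limsup Jd/L<1$, whp there is no witness.*

These two propositions give Theorem 1 i).

### 3.3 Above the threshold: a MAR design

Class sampling can be run in two waves. A pilot $A$ contains each node independently with probability $\varepsilon$. Each other node $i$ is then added with probability $\tilde\rho_{Z_i}$.

**Lemma 2.** *Suppose only that $n\pi/d\to c$, and let $\varepsilon\to0$ with $\varepsilon d\to\infty$. There are labelings $\sigma=\sigma(A,Y_A)$ and $\tau=\tau(A,Y)$ such that whp, for some $\gamma\in\Gamma$:*

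*a) $\gamma\sigma_j\ne Z_j$ for at most $ne^{-c_0\varepsilon d}$ nodes outside $A$;*

*b) if $d\asymp L$ and $\varepsilon=d^{-1/2}$, every node has at most $\kappa=L/\sqrt{\log L}$ neighbors $j$ with $\gamma\sigma_j\ne Z_j$;*

*c) $\gamma\tau_j\ne Z_j$ for at most $ne^{-c_0d}$ nodes.*

Assume now that $d\asymp L$ and $Jd\ge(1+4\eta)L$ for a fixed $\eta>0$, and take $\varepsilon=d^{-1/2}$. Fix a graph, a pilot $A$, a labeling $\sigma$ and a set $S\supseteq A$. Write $y_i(\zeta)$ for the profile of node $i$ computed with a labeling $\zeta$, and set
$$z_i=\arg\min_qD_q(y_i(\sigma)),\qquad\bar D_i=D_{z_i}(y_i(\sigma)).$$
These do not depend on $S$, and are observable when $i\in S$. Let $x_i$ count the neighbors of $i$ in $S$ by their $z$-labels. Put $\hat z_i=z_i$ for $i\in S$, and $\hat z_i=\arg\max_qp_q(x_i)$ otherwise. Ties are broken in a fixed way. Let $d_T(j)$ be the number of neighbors of $j$ in $T$.

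We call $S$ *certified* if the following hold.

- **(C1)** Every node has at most $L^2$ neighbors in $S$.
- **(C2)** Every node has at most $2\kappa$ observed edges to nodes $j$ with $\hat z_j\ne\sigma_j$.
- **(C3)** $\sum_{j\in S}(d_T(j)-1)_+\le12|T|$ whenever $|T|\le n/L^5$.
- **(C4)** $\sum_{i\in S}\bar D_i^2\le n^{-\eta}$.
- **(C5)** $\#\{i\in S\setminus A:z_i\ne\sigma_i\}+\sum_{i\notin S}(1-p_{\sigma_i}(x_i))\le n/L^7$.

Define
$$w_\sigma(S)=\mathbf 1_{\{S\text{ certified}\}}\,e^{-M}\prod_{i\in S\setminus A}\tilde\rho_{z_i}\prod_{i\notin S}(1-r(x_i)),\qquad M=\sum_{i\in S\setminus A}\frac{\delta_{z_i}(y_i(\hat z))}{\tilde\rho_{z_i}} .$$
This is a function of $(A,\sigma,S,Y_S)$.

**Proposition 3.** *Uniformly over all graphs, all $A$ and all $\sigma$, we have $\sum_{S\supseteq A}w_\sigma(S)\le1+o(1)$.*

For a fixed set $S$, the blocks outside $S$ are independent given $(Y_S,Z_S)$. Given $A$, class sampling therefore assigns to $(S,Y_S,Z_S)$ the probability $P_\theta(Y_S,Z_S)\,w^*$, where
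$$w^*=\prod_{i\in S\setminus A}\tilde\rho_{Z_i}\prod_{i\notin S}(1-r_i^*),\qquad r_i^*=\mathbb E_\theta[\tilde\rho_{Z_i}\mid Y_S,Z_S].$$

**Proposition 4.** *Under class sampling, take $\sigma$ and $\gamma$ from Lemma 2. Whp the labels $z$ computed from $\gamma\sigma$ equal $Z$, and $w_{\gamma\sigma}(S)=(1+o(1))w^*$.*

*Proof of Theorem 1 ii).* By passing to subsequences, we may assume $d\asymp L$ or $d/L\to\infty$.

In the first case, draw $A$ and choose $S\supseteq A$ with probability
$$\frac1{(1+o(1))|\Gamma|}\sum_{\gamma\in\Gamma}w_{\gamma\sigma}(S),$$
using the deterministic $o(1)$ of Proposition 3. With the remaining probability, observe the whole graph. This design is MAR, since the probability of the complete pattern may depend on every dyad.

A labeling $z$ of $S$ that uses all the labels has $|\Gamma|$ distinct images under $\Gamma$, all equally likely given $Y_S$. Hence $P_\theta(Y_S,Z_S=z)\le P_\theta(Y_S)/|\Gamma|$. Let $\mathcal G$ be the event that Proposition 4 applies and $Z_S$ uses all the labels. Each $\gamma$ determines one candidate for $Z_S$, so under class sampling
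$$\mathbb P(S,Y_S,\mathcal G\mid A)\le(1+o(1))\,\frac{P_\theta(Y_S)}{|\Gamma|}\sum_{\gamma}w_{\gamma\sigma}(S).$$
As $\mathbb P(\mathcal G)\to1$, the total variation distance tends to zero.

If $d/L\to\infty$, take $\varepsilon=\sqrt{L/d}$. By Lemma 2 a), whp $\gamma\sigma=Z$ outside $A$. Run the second wave with the labels $\gamma'\sigma$, for $\gamma'$ uniform on $\Gamma$. This design is MAR. It can be coupled to agree whp with class sampling driven by a uniform $\Gamma$-image of $Z$, which gives the same law of $(S,Y)$ as class sampling. ∎

## 4 Conclusion

Within the SBM, the possibility of refuting MAR depends on the design and on the degree. Class sampling is refutable below $(\log n)/J$ and not above. Double standard sampling is not refutable at any diverging degree.

These results are information-theoretic. We do not claim that the test runs in polynomial time. Nor do we claim that the design of Section 3.3 can be carried out by successive interviews, a stronger property than MAR (Gill and Robins, 1997). The threshold for such sequential designs remains open, as do the critical window, bounded degrees, testing with tied rates, and star degree sampling.

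## Supplementary materials

### A Proof of Lemma 1

Fix $q$. The likelihood ratio of block $\ell$ against block $q$ is
$$\Lambda_\ell(x)=\prod_k\xi_k^{x_k}e^{-d\rho_k\lambda_{qk}(\xi_k-1)},$$
and $p_\ell\le C\Lambda_\ell^t$ for $t\in[0,1]$. Put
$$m_k(t)=1-\rho_k+\rho_k\xi_k^t,\qquad\psi_\ell(t,v)=t\sum_k\rho_k\lambda_{qk}(\xi_k-1)-\sum_kv_k\log m_k(t).$$
For $\varepsilon=0$, the binomial and Poisson generating functions give
$$\mathbb E[\Lambda_\ell^t\mid y]=e^{-d\psi_\ell(t,y/d)},\qquad\mathbb E\big[\mathbb E[\Lambda_\ell^t\mid y]^2\,\big|\,Z=q\big]=e^{-dJ_{q\ell}(t)}.$$
For $\varepsilon>0$, the term $m_k(t)^2$ in the last computation becomes $\varepsilon\xi_k^{2t}+(1-\varepsilon)(1-\tilde\rho_k+\tilde\rho_k\xi_k^t)^2$, a change of $O(\varepsilon)$. Summing over $\ell\neq q$ proves a).

For b), let $(q,\ell,t^*)$ attain $J$, and set $q^*=q$. We have $0<t^*<1$, because $J_{q\ell}(0)=0$, $J'_{q\ell}(0)>0$ and $J_{q\ell}(1)<0$. Let
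$$a(v)=\sum_k\big[v_k\log(v_k/\lambda_{qk})-v_k+\lambda_{qk}\big].$$
Then
$$\min_v\{a(v)+2\psi_\ell(t,v)\}=J_{q\ell}(t),\tag{2}$$
with unique minimizer $v_k=\lambda_{qk}m_k(t)^2$. Let $v^*$ be the minimizer at $t^*$, and put $a=a(v^*)>0$ and $b=\psi_\ell(t^*,v^*)$. Thus $a+2b=J$, and Stirling's formula gives the estimate of $P^*$.

Differentiating (2) gives $\partial_t\psi_\ell(t^*,v^*)=0$. Since $\psi_\ell(\cdot,v^*)$ is strictly concave and vanishes at zero, $b>0$. Tilt the law of $x$ given $y^*$ by $\Lambda_\ell^{t^*}$. Then $\log\Lambda_\ell$ is a sum of independent bounded terms, with mean $O(1)$ and variance of order $d$. The central limit theorem yields $\mathbb P(\Lambda_\ell\ge1\mid y^*)\ge e^{-bd-O(\sqrt d)}$. Hence $D_q(y^*)\ge e^{-bd-o(d)}$.

It remains to exclude cancellation in
$$\delta_q(y^*)=\sum_{\ell'}(\rho_q-\rho_{\ell'})\,\mathbb E[p_{\ell'}(x)\mid y^*].$$
Take $\ell'\notin\{q,\ell\}$, with ratios $\xi'_k$, and let $t'$ maximize $J_{q\ell'}$. By (2), $\psi_{\ell'}(t',v^*)\ge b$.

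If equality held, uniqueness in (2) would give $(\xi'_k)^{t'}=\xi_k^{t^*}=:W_k$ for all $k$. The function $t\mapsto\sum_k\rho_k\lambda_{qk}\,t\,(W_k^{1/t}-1)$ would then take the same value at $t'$ and $t^*$. It is strictly decreasing, so $t'=t^*$ and $\xi'=\xi$. This contradicts the distinctness of the rows of $c$.

So $\mathbb E[p_{\ell'}\mid y^*]\le Ce^{-b'd}$ for some $b'>b$. The term $\ell$ therefore dominates both $D_q(y^*)$ and, as $\rho_\ell\ne\rho_q$, also $\delta_q(y^*)$. ∎

### B Tools

**Lemma 3.**

*a) If the dyads are independent and $h_i$ depends only on row $i$, then ${\rm Var}\sum_ih_i\le2\sum_i{\rm Var}\,h_i$.*

*b) Any SBM on $m\ge2$ nodes is uniform with probability at least $1-e^{-m}$.*

*c) Let $(Y,Z)$ and $(Y',Z')$ be $Q$-labeled graphs on $m$ nodes, uniform for $\pi$ and $\pi'$, with $Y_S=Y'_S$. Suppose that $n\pi/d\to c$, that $md/n\to\infty$, and that each $Z$-block has at least $c_0m$ nodes in $S$. After permuting the primed labels, $Z'$ differs from $Z$ at $o(m)$ nodes and $\pi'_{q\ell}/\pi_{q\ell}\to1$.*

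*d) For each $\beta>0$ there is $\beta'>0$ such that whp, for every $T$ with $|T|\le\beta'n$, at most $|T|/4$ nodes have $\beta d$ or more neighbors in $T$.*

*e) If $d=O(L)$, then whp $\sum_j(d_T(j)-1)_+\le12|T|$ for every $T$ with $|T|\le n/L^5$.*

*Proof.* a) Use the Hoeffding decomposition. A nonempty set of dyads is contained in at most two rows.

b) Apply Bernstein's inequality to each of the $4^m$ pairs $(T,T')$.

c) Partition the nodes by their two labels and their membership of $S$. Pass to a subsequence along which all cell proportions converge, and call a cell large if its limit is positive. Take a large cell in $S$ with labels $(q,q')$, and any large cell with labels $(\ell,\ell')$. The two graphs have the same number of edges between these cells, and this number is much larger than $m$. Uniformity gives $n\pi'_{q'\ell'}/d\to c_{q\ell}$.

Since the rows of $c$ are distinct, large cells in $S$ with different $q$ have different $q'$. They thus define a bijection of the labels, which we take to be the identity. Then $n\pi'/d\to c$, and distinctness of the rows forces $\ell=\ell'$ for every large cell.

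d), e) Some set of $k$ nodes spans at least $hk$ edges with probability at most
$$\big[(en/k)\,(Cdk/(hn))^h\big]^k .$$
The sum over $k$ tends to zero if $h=\beta d/16$ and $k\le2\beta'n$ with $\beta'$ small. A counterexample $T$ to d), together with $\lceil|T|/4\rceil$ offending nodes, would be such a set.

The sum also tends to zero if $h=3/2$, $d=O(L)$ and $k\le n/L^4$. Then $T'=\{j\notin T:d_T(j)\ge2\}$ has at most $3|T|$ elements, since $T$ and $3|T|+1$ of them would span too many edges. The sum in e) is at most twice the number of edges within $T\cup T'$, hence at most $12|T|$. ∎

We also use a Poisson approximation. If $v\le L^2$, $\mu=O(L)$, $m\ge n^{3/4}$ and $mp=\mu(1+\vartheta)$ with $|\vartheta|\le1/2$, then
$$\frac{{\rm Bin}(m,p)\{v\}}{{\rm Poi}(\mu)\{v\}}=\exp O\big((v+\mu)|\vartheta|+(v+\mu)^2/m\big).\tag{3}$$

Call $(Z,A,S)$ *regular* if each block has its expected size, up to $L\sqrt n$, in each of $A$, $S\setminus A$ and $S^c$. This holds whp under class sampling. Let $d=O(L)$ and $\varepsilon\in\{0,d^{-1/2}\}$, and condition on a regular triple.

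By (3), the true profile $y_i=y_i(Z)$ and the true sampled profile $x_i$ each follow the one-node model given $Z_i$, with relative error $n^{-1/2+o(1)}$, on $\{|\cdot|\le L^2\}$. The complement has probability smaller than any power of $n$ under both laws. We write $\chi_j=1-p_{Z_j}(x_j)$.

### C Proof of Proposition 2

Take $\varepsilon=0$, $\delta^*=\delta_{q^*}(y^*)$ and $s=e^{-Jd/2}$. By assumption, $ns^2\ge n^{\eta_0}$ for some $\eta_0>0$.

Fix a small $\eta>0$. Write $u\lesssim v$ or $u=\tilde O(v)$ if $|u|\le e^{C\eta d}v$ for large $n$, with $C$ independent of $\eta$. By Markov's inequality, a nonnegative variable is whp $\lesssim$ its mean.

We show that, whp, the existence of a witness implies
$$nP^*|\delta^*|\lesssim\mathcal E:=ns^2+nP^*s+\omega\sqrt{nP^*}.\tag{4}$$
By Lemma 1, the three terms of $\mathcal E$ divided by the left side are at most $e^{o(d)}$ times $e^{-bd}$, $e^{-ad/2}$ and $\omega n^{-\eta_0/2}$. Since $d=O(L)$, (4) is impossible for small $\eta$.

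**Step 1: the true network.** Condition on a regular $(Z,S)$. Whp the network is uniform and satisfies Lemma 3 d) for the constant $\beta$ used below. Also whp, the observed edge counts between blocks are within $\omega\sqrt{nd}$ of their means.

Call a node *heavy* if its degree exceeds $C_1d$. For a large constant $C_1$, the heavy nodes have total degree $\lesssim ns^2$ whp. Call $(q,y)$ *clear* if $D_q(y)\le e^{-\eta d}$. Lemma 1 a) gives $\mathbb E\chi_j\le Cs$ and, whp,
$$\#\{i:(Z_i,y_i)\text{ is not clear}\}\lesssim ns^2,\qquad\sum_{j\notin S}\chi_j\lesssim ns,\tag{5}$$
$$\sum_{i\in S}\ \sum_{\substack{j,k\notin S\\ j\ne k}}Y_{ij}Y_{ik}\chi_j\chi_k\lesssim ns^2,\qquad\sum_{i\in S^*}\sum_{j\notin S}Y_{ij}\chi_j\lesssim nP^*s,\tag{6}$$
where $S^*=\{i\in S:Z_i=q^*,\ |y_i-y^*|\le2\}$.

To bound the means in (6), delete the dyads $ij$ and $ik$ from $x_j$ and $x_k$. By stability this costs a constant factor, and it makes $\chi_j$, $\chi_k$ and row $i$ independent. Also $\mathbb E|S^*|\le CnP^*$, because $v^*$ is positive.

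Let $\phi(x)=\mathbb P(Z=q^*,y=y^*\mid x)$ in the one-node model, and let $N_S$ count the nodes of type $(q^*,y^*)$ in $S$. We have
$$\rho_{q^*}P^*+\mathbb E[(1-\rho_Z)\phi(x)]=\rho_{q^*}P^*+\mathbb E[(1-r(x))\phi(x)]=P^*(1+\delta^*).$$
Lemma 3 a) therefore gives, whp,
$$N_S+\sum_{j\notin S}\phi(x_j)=nP^*(1+\delta^*)+O(\mathcal E).\tag{7}$$

Fix a network and a sample with all these properties, and suppose that $(\theta',z)$ is a witness. Draw a completion $(Y',Z')$ from the conditional law of Definition 3. Probabilities now refer to this draw, and primes denote quantities computed from it. The completion is typical with probability at least $1/2$, so we may combine typicality with any events that hold whp.

**Step 2: rough agreement.** By Lemma 3 c), after relabeling, $\alpha'\to\alpha$ and $\pi'_{q\ell}/\pi_{q\ell}\to1$. Moreover $B=\{i\in S:z_i\ne Z_i\}$ has size $o(n)$. Let $F$ consist of the unsampled nodes that are heavy or have at least $\eta d$ neighbors in $B$. Put
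$$B'=\{j\notin S\cup F:Z'_j\ne Z_j\}.$$
The labels $Z'_j$, $j\notin S$, are independent, with probabilities
$$p'_{j\ell}\propto\alpha'_\ell\prod_k(\pi'_{\ell k})^{x'_{jk}}(1-\pi'_{\ell k})^{n'_k-x'_{jk}},\qquad n'_k=\#\{i\in S:z_i=k\}.\tag{8}$$
For $j\notin S\cup F$, (8) and stability give $p'_{j\ell}=e^{o(d)}p_\ell(x'_j)\lesssim p_\ell(x_j)$. Thus $\mathbb P(j\in B')\lesssim\chi_j$. By (5) and (6), whp:

- $|B'|\lesssim ns$;
- $\tilde O(ns^2)$ sampled nodes have two or more neighbors in $B'$;
- $\tilde O(nP^*s)$ nodes of $S^*$ have a neighbor in $B'$.

**Step 3: few sampled labels disagree.** For $|y|\le C_1d$, typicality and (3) give $N'(q,y)\le e^{o(d)}n\,\mathbb P(q,y)+\omega^2$. Summing over the types that are not clear, only $\tilde O(ns^2)$ non-heavy sampled nodes fail to be clear in the completion.

Suppose that $i\in B$ is clear in both networks. By (1) and stability, $1\le e^{-\eta d}(1+C^{|y_i-y'_i|})$, so $|y_i-y'_i|\ge c_0\eta d$. If $i$ has at most one neighbor in $B'$, it must have at least $\beta d$ neighbors in $B\cup F$, for some $\beta=\beta(\eta)\in(0,\eta]$.

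Lemma 3 d), applied to $B$ and then to $B\cup F$, gives
$$|F|\le|B|/4+\tilde O(ns^2),\qquad|B|\le(|B|+|F|)/4+\tilde O(ns^2).$$
Hence $|B|+|F|\lesssim ns^2$. It follows that $\tilde O(ns^2)$ edges of $Y$ touch $B\cup F$, and $\tilde O(ns)$ touch $B'$.

**Step 4: the parameters agree.** The block sizes in $S$ and $S^c$, and the observed edge counts between blocks, differ by $\tilde O(ns)$ under the two labelings. Given $Z'$, the imputed edge counts are whp within $\omega\sqrt{nd}$ of their means. By typicality, the observed counts are then within $O(\omega\sqrt{nd})$ of their means under $\pi'$. Comparing with Step 1,
$$\alpha'_q=\alpha_q+\tilde O(s),\qquad\pi'_{q\ell}=\pi_{q\ell}(1+\tilde O(s)).\tag{9}$$
Both (9) and the bound on $|B|+|F|$ are deterministic properties of the witness.

**Step 5: counting one type.** Let $N'=N'(q^*,y^*)=N'_S+N'_{S^c}$. Typicality, (3) and (9) give $N'=nP^*+\tilde O(\mathcal E)$.

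Consider a node counted in exactly one of $N_S$ and $N'_S$. It lies in $B$, or is adjacent to $B\cup F$, or has two neighbors in $B'$, or lies in $S^*$ and has a neighbor in $B'$. Thus $N'_S=N_S+\tilde O(\mathcal E)$.

Given $Z'$, the mean of $N'_{S^c}$ is
$$(1+\tilde O(s))\sum_{j\notin S}\mathbf 1_{\{Z'_j=q^*\}}\,\mathbb P(y=y^*\mid Z=q^*,x=x'_j).$$
By (8) and (9), this sum of independent terms has mean $(1+\tilde O(s))\sum_{j\notin S}\phi(x'_j)$. Replacing $x'_j$ by $x_j$ changes only $\tilde O(ns^2)$ terms. By (7), these means are $O(nP^*)$. At both stages the variance is at most twice the mean, so whp
$$N'_{S^c}=\sum_{j\notin S}\phi(x_j)+\tilde O(\mathcal E).$$
Comparing the two expressions of $N'$ through (7) proves (4). ∎

### D Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* We use rough clustering followed by local classification, as in Abbe and Sandon (2015). On $A$, let $\sigma$ be any labeling that makes the induced graph uniform for $\pi$ and has block proportions within $|A|^{-1/3}$ of $\alpha$. If there is none, choose it arbitrarily. Whp $Z_A$ qualifies. Lemma 3 c) then gives $\gamma\in\Gamma$ with $\gamma\sigma=Z$ on all but $o(|A|)$ pilot nodes.

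Condition on $Z$, $A$ and this induced graph. For $j\notin A$, count its pilot neighbors by label, and let $\sigma_j$ be the $q$ for which $\varepsilon d\lambda_{q\cdot}$ is nearest to these counts. By Bernstein's inequality, $\gamma\sigma_j\ne Z_j$ has probability at most $e^{-2c_0\varepsilon d}$, even given the value of any one dyad. Markov's inequality proves a).

For fixed $i$, the events $\{Y_{ij}=1,\ \gamma\sigma_j\ne Z_j\}$, $j\notin A\cup\{i\}$, are independent. Their number has mean at most $Cde^{-2c_0\varepsilon d}$. Unconditionally, the number of pilot neighbors of $i$ is dominated by a binomial variable of mean $C\varepsilon d$. The tail bound $(e\mu/k)^k$, with $\mu=O(\sqrt L)$ and $k=\kappa/2$, proves b).

In general both means are $o(d)$, so each count exceeds any fixed multiple of $d$ with probability at most $e^{-d}$. Let $\tau_i$ be the $q$ for which $d\lambda_{q\cdot}$ is nearest to the counts of all neighbors of $i$ by $\sigma$-label. Bernstein's inequality for the true profile, followed by Markov's inequality, proves c). ∎

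*Proof of Theorem 2.* Put $o_{q\ell}=\rho_0+(\rho_1-\rho_0)\pi_{q\ell}$. The data have the same law as an SBM $(\alpha,\pi')$ whose dyads are observed independently with probabilities $o_{Z_iZ_j}$.

Realize this second design in two waves, the first being random-dyad sampling at rate $\varepsilon_0=\min(\rho_0,\rho_1)/2$. The edges found in the first wave form an SBM $(\alpha,\varepsilon_0\pi')$. Along a subsequence where $d/n$ converges, $n\varepsilon_0\pi'/d$ tends to the entrywise image of $c$ under a positive, strictly increasing function. This limit has distinct rows and the same group $\Gamma$. Lemma 2 c) provides labels $\tau$ with at most $ne^{-c_0d}$ errors, up to $\Gamma$.

Run the second wave with a uniform $\Gamma$-image of $\tau$ in place of $Z$. This design is MAR. Compare it with the second wave driven by the matching image of $Z$, which gives the original law of the data. The sampling probabilities are bounded away from 0 and 1. They differ on at most $n^2e^{-c_0d}$ dyads, each time by $O(d/n)$. The conditional Kullback–Leibler divergence is thus $O(d^2e^{-c_0d})\to0$, and Pinsker's inequality concludes. ∎

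### E Proof of Proposition 3

We first need a truncated version of the classical polymer expansion.

**Lemma 4.** *Let $h_i\in[-1,C]$ be centered variables with a dependency graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Suppose that $\mathbb E\prod_{i\in T}|h_i|\le\prod_{i\in T}b_i$ for $|T|\le2m$. If $m\to\infty$, $\sum b_i=o(m)$ and $\Delta^2\sum b_i^2\to0$, then*
$$\mathbb E\Big[\mathbf 1_{\{\sum|h_i|\le m/10\}}\prod_i(1+h_i)\Big]\le1+o(1).$$

*Proof.* Put $\zeta_i=\sqrt{1+h_i}-1$, so that $|\zeta_i|\le|h_i|$ and $2\zeta_i+\zeta_i^2=h_i$. Let $\Xi=\sum_{|T|\le m}\prod_T\zeta_i$. On the indicated event,
$$\Big|\prod_i(1+\zeta_i)-\Xi\Big|\le\sum_{k>m}\frac{(m/10)^k}{k!}=o(1).$$
It therefore suffices to show that $\mathbb E\,\Xi^2\le1+o(1)$.

Expand the square and group pairs of sets by their union $T$. The unions with $m<|T|\le2m$ contribute at most $\sum_{k>m}(C\sum b_i)^k/k!=o(1)$. A union with $|T|\le m$ contributes $\mathbb E\prod_Th_i$, which vanishes if $T$ has an isolated vertex. Splitting $T$ into components bounds the total of these contributions by
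$$\exp\sum_{K\text{ connected},\,|K|\ge2}\ \prod_{i\in K}b_i\ \le\ \exp\sum_{k\ge2}(e\Delta)^{k-1}\sum_ib_i^k=1+o(1).$$
We used the inequality of arithmetic and geometric means, and the fact that at most $(e\Delta)^{k-1}$ connected $k$-sets contain a given vertex. ∎

Fix an arbitrary graph, $A$ and $\sigma$. All estimates below are uniform in them.

**Step 1: removing rarely sampled nodes.** The following maximization is borrowed from density-restoring and spread arguments (Göös et al., 2016; Alweiss et al., 2021). Let $\rho_-=\min_q\tilde\rho_q$. For $H\subseteq A^c$, let $W(H)$ be the total weight of the sets $S\supseteq A$ disjoint from $H$. Choose $H$ maximizing
$$\Omega=(1-\rho_-/2)^{-|H|}\,W(H).$$
As $W(\emptyset)\le\Omega$, it suffices to prove $\Omega\le1+o(1)$. We may assume $\Omega\ge1$.

Let $V=(A\cup H)^c$. Normalize the weights of the sets avoiding $H$ to a probability. By maximality, it samples each node of $V$ with probability at least $\rho_-/2$. Taking expectations, a bound $\sum_{j\in S}t_j\le t$ valid for all certified $S$, with $t_j\ge0$ not depending on $S$, implies $\sum_{j\in A\cup V}t_j\le2t/\rho_-$. Conditions (C1)–(C5) thus give:

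- **(V1)** Every node has $O(L^2)$ neighbors in $V$.
- **(V2)** Every node has $O(\kappa)$ neighbors $j\in A\cup V$ with $z_j\ne\sigma_j$.
- **(V3)** $\sum_{j\in V}(d_T(j)-1)_+\le C|T|$ for $|T|\le n/L^5$.
- **(V4)** $\sum_{i\in V}\bar D_i^2\le Cn^{-\eta}$.
- **(V5)** $\#\{i\in V:z_i\ne\sigma_i\}=O(n/L^7)$.

For certified $S$ and $i\in S$, (C2) and stability give
$$|\delta_{z_i}(y_i(\hat z))|\le n^{o(1)}\bar D_i.\tag{10}$$
Hence $|M|\le\sqrt n$ by (C4). With (C5), this gives
$$w_\sigma(S)\le e^{O(n/L^7)}\prod_{i\in S\setminus A}\tilde\rho_{\sigma_i}\prod_{i\notin S}(1-\tilde\rho_{\sigma_i}).$$
So $W(H)\le e^{O(n/L^7)}(1-\rho_-)^{|H|}$, and $\Omega\ge1$ forces $|H|=O(n/L^7)$.

Let $H'$ be the set of nodes of $V$ with more than $\kappa$ neighbors in $H$. By (V3), $|H'|\le C|H|/\kappa$. Put $U=V\setminus H'$.

**Step 2: reduction to local factors.** Until the end of this proof, $\mathbb E$ refers to the law that samples all of $A$, none of $H$, and each $i\in V$ independently with probability $\tilde\rho_{z_i}$.

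Let $y_i^\circ$ be the profile of $i$ under the labels $z$ after deleting $H$, and put $\delta_i^\circ=\delta_{z_i}(y_i^\circ)$. Then $x_i$ is independent of $\{i\in S\}$, and has exactly the one-node law of $x$ given $y=y_i^\circ$. For $i\in U$, (V2) gives $|y_i^\circ-y_i(\sigma)|=O(\kappa)$. Therefore
$$|\delta_i^\circ|\le\mathbb E[1-p_{z_i}(x_i)]\le n^{o(1)}\bar D_i.\tag{11}$$

Only $O(L^2|H|)$ nodes of $V$ lie in $H'$ or are adjacent to $H\cup H'$. By (10), (11) and (V4), dropping their terms in $M$, or replacing them by $\delta_i^\circ/\tilde\rho_{z_i}$ when $i\in U$, costs $o(1)|H|$.

Any other $i\in S\cap U$ has $y_i(\hat z)=y_i^\circ$, unless some neighbor $j\in U\setminus S$ has $\hat z_j\ne z_j$. Charging the discrepancy to that neighbor, we obtain for certified $S$
$$-M\le o(1)|H|-\sum_{i\in S\cap U}\frac{\delta_i^\circ}{\tilde\rho_{z_i}}+\sum_{j\in U\setminus S}e_j\mathbf 1_{\{\hat z_j\ne z_j\}},\qquad e_j=n^{o(1)}\sum_{i\in V}Y_{ij}\bar D_i=o(1).$$

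For $i\in U$ define
$$f_i=\begin{cases}\exp(-\delta_i^\circ/\tilde\rho_{z_i}),&i\in S,\\[4pt]\dfrac{1-r(x_i)}{1-\tilde\rho_{z_i}}\exp\big(e_i\mathbf 1_{\{\hat z_i\ne z_i\}}\big),&i\notin S.\end{cases}$$
Each node of $H$ contributes a factor at most $1-\rho_-$ to the weight. Each node of $H'$ contributes a bounded factor relative to the sampling law. Consequently
$$W(H)\le(1-\rho_-)^{|H|}e^{o(1)|H|}\ \mathbb E\Big[\mathbf 1_{\{S\text{ certified}\}}\prod_{i\in U}f_i\Big].\tag{12}$$

**Step 3: bounding the product.** We have $\mathbb E[1-r(x_i)]=1-\tilde\rho_{z_i}+\delta_i^\circ$, so the terms linear in $\delta_i^\circ$ cancel in $\mathbb Ef_i$. This is the purpose of the correction $M$. Using $\mathbf 1_{\{\hat z_i\ne z_i\}}\le2(1-p_{z_i}(x_i))$, (11), (V1) and (V4),
$$\sum_{i\in U}|\mathbb Ef_i-1|\le n^{o(1)}\sum_{i\in U}(\bar D_i^2+e_i\bar D_i)\le n^{o(1)}\sum_{i\in V}\bar D_i^2=o(1).$$

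Put $h_i=f_i/\mathbb Ef_i-1$. These variables are centered, bounded and at least $-1$, and
$$|h_i|\le n^{o(1)}\bar D_i+C\,\mathbf 1_{\{i\notin S\}}(1-p_{z_i}(x_i)).$$
Thus $\mathbb E|h_i|\le n^{o(1)}\bar D_i$. On certified sets, $\sum|h_i|=O(n/L^7)$ by (C5), (V4) and (V5).

Each $h_i$ depends only on the sampling indicators of $i$ and of its neighbors in $V$. By (V1), there is a dependency graph of degree $O(L^4)$.

For $T\subseteq U$, let $n_T(j)\le d_T(j)+\mathbf 1_{\{j\in T\}}$ count the variables $h_i$, $i\in T$, that use indicator $j$. Compute $\prod_T\mathbb E|h_i|$ with an independent copy of the indicators for each $i$, and keep only the outcomes where all copies agree. Since the sampling probabilities are bounded away from 0 and 1,
$$\mathbb E\prod_{i\in T}|h_i|\le C^{\sum_{j\in V}(n_T(j)-1)_+}\prod_{i\in T}\mathbb E|h_i|.$$
By (V3), the exponent is $O(|T|)$ when $|T|\le n/L^5$.

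Lemma 4 therefore applies with $b_i=n^{o(1)}\bar D_i$ and $m=\lfloor n/L^6\rfloor$. The expectation in (12) is at most $1+o(1)$, and
$$\Omega\le\Big(\frac{(1-\rho_-)e^{o(1)}}{1-\rho_-/2}\Big)^{|H|}(1+o(1))\le1+o(1).\qquad∎$$

### F Proof of Proposition 4

Write $\sigma$ for $\gamma\sigma$, and compute moments given a regular $(Z,A,S)$. Put $D_i^*=D_{Z_i}(y_i(Z))$. By Lemma 1 a),
$$\mathbb E(D_i^*)^2\le n^{-1-4\eta+o(1)},\qquad\mathbb ED_i^*+\mathbb E\chi_i\le n^{-1/2-2\eta+o(1)}.\tag{13}$$

**Certification.** Markov's inequality, Lemma 2 b) and stability give, whp, $\sum_iD_{Z_i}(y_i(\sigma))^2\le n^{-\eta}$. By (1), this implies $z=Z$, and hence (C4).

Whp $\sum_{j\notin S}\chi_j\le n^{1/2-\eta}$, which gives (C5) together with Lemma 2 a). Condition (C1) follows from a binomial tail bound, and (C3) from Lemma 3 e).

When $z=Z$, we have $\mathbf 1_{\{\hat z_j\ne Z_j\}}\le2\chi_j$. The first sum in (6) now has mean $n^{-4\eta+o(1)}$, by the same calculation as there. So whp no sampled node has two neighbors with $\hat z_j\ne Z_j$. With Lemma 2 b), this gives (C2).

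**The correction is negligible.** Let $M_0=\sum_{i\in S\setminus A}\delta_{Z_i}(y_i(Z))/\tilde\rho_{Z_i}$. On the preceding events,
$$|M-M_0|\le C\sum_{i\in S}D_i^*\sum_{j\notin S}Y_{ij}\chi_j .$$
Deleting the dyad $ij$ from $x_j$ as before, the right side has mean $n^{-4\eta+o(1)}$. By Lemma 3 a) and (13), ${\rm Var}\,M_0\to0$. Regularity, (3) and (1) give
$$\mathbb EM_0=(1-\varepsilon)\,n\,\mathbb E\,\delta_Z(y)+O\big(n^{1/2+o(1)}\,\mathbb ED_Z(y)\big)+o(1)=o(1).$$
Hence $M\to0$ in probability.

**The products agree.** For $i\notin S$, the exact posterior of $Z_i$ given $(Y_S,Z_S)$ is (8) with the true parameters. Under (C1), it equals $p_q(x_i)$ up to a relative error $n^{-1/2+o(1)}$. Write both $r_i^*$ and $r(x_i)$ as $\tilde\rho_{Z_i}$ plus a sum over $q\ne Z_i$. This gives
$$\sum_{i\notin S}|r_i^*-r(x_i)|\le n^{-1/2+o(1)}\sum_{i\notin S}\chi_i=o(1).$$
The factors $1-r(x_i)$ are bounded away from zero, so $w_\sigma(S)/w^*\to1$ in probability. ∎
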